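# Cutoff and the Recognition Horizon of a Bounded Hopfield Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network with clipped synapses can retrieve only its most recent patterns, but the older ones are not erased when retrieval fails. We determine when they are. We consider Parisi's learning rule on $N$ neurons, with independent unbiased patterns and couplings confined to $2L+1$ equally spaced levels, where $L/\sqrt N$ tends to a fixed bound $A>0$. The whole coupling matrix forgets its initial condition abruptly: from every starting point, including the blank network, it has a total variation cutoff after $(8A^2/\pi^2)N\ln N$ patterns. In the stationary regime, a stored pattern can be told apart from a new one up to age $(4A^2/\pi^2)N\ln N$. The Hopfield energy reaches this age, and no other function of the couplings and the candidate pattern goes further, to leading order. Both transitions are located within $O(N\ln\ln N)$, and the estimates extend to larger bounds, up to $L=N$. The couplings are strongly dependent, and the proofs use neither a Gaussian approximation nor the replica symmetric assumption.

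## 1 Introduction

An overloaded Hopfield network [1] loses all its memories together. Parisi [2] observed that this does not happen if each coupling is clipped at a bound $A$ while the patterns arrive: the network then keeps the recent patterns and lets go of the old ones. Van Hemmen, Keller and Kühn [3] computed the weight that a pattern retains as it ages, and Marinari [4] measured the basins of attraction. Lepre [5] has recently solved the replica symmetric equations at finite temperature. He finds a memory horizon, the largest age at which retrieval works, of at most about $0.04N$. Dreaming improves the memorization of the clipped network [6], which raises the question of how far any improvement could go.

That question concerns the couplings rather than a particular neural dynamics. The least one can ask of a memory is recognition: given a pattern, decide whether it was ever presented. The energy is a classical statistic for this task [7, 8]. For bounded synapses there is an extensive signal-to-noise theory [9, 10, 11], in which hard bounds give lifetimes quadratic in the number of levels [10]. Helson [12] proved a lower bound on the lifetime achieved by a specific test in a network of binary synapses.

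Such analyses show that a given statistic succeeds. To show that *every* statistic fails one needs the joint law of the couplings, which is far from a product, since each pattern drives $\binom N2$ synapses with only $N$ bits. The same difficulty affects the approach to stationarity. The condition $K\gg A^2N$ on the number of presentations is derived in [5] for one coupling. For the whole matrix, the standard coupling argument [13] waits until every synapse has lost its past. It gives the time $2\tau\ln N$, where $\tau\simeq 8A^2N/\pi^2$ is the relaxation time of a synapse. We know of no better upper bound for either problem.

Our first result is that the matrix has a cutoff at $\tau\ln N$, half of that time, whatever its initial value. The condition of [5] therefore needs a logarithmic factor, with a sharp constant, when it is read as a statement about the joint law.

Our second result is that, for fixed $A$, recognition ends at age $\frac12\tau\ln N$. Beyond that age, no procedure applied to the stationary couplings can treat the pattern differently from one that was never seen, except with vanishing probability. We obtain this by bounding the information about the pattern by the squared signal-to-noise ratio, up to logarithmic factors. In [5] age acts only on the signal in the replica symmetric equations. Here the decay of the same signal sets the limit for all observers.

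Finally, we note that an observer who knows all the *other* patterns can go on recognizing up to age $2\tau\ln N$. The trace of a pattern is thus still present long after it has become unreadable from the couplings alone.

The lower bounds are routine second moment computations, and the new content lies in the upper bounds. Cutoff is classical for independent coordinates [13], and Lubetzky and Sly [14] proved it for the high temperature Ising model by tracing updates backward in time. We take a different route. We duplicate the neurons and apply Enflo's inequality [15] to Hellinger distances, a use of their Hilbert space geometry that is familiar in communication complexity [16]. This reduces the network to one synapse whose neuron has a partly known history. The analysis of that synapse is related to the anti-concentration theorem of Rao and Yehudayoff [17], and it uses an inequality of Ferber, Jain and Zhao [18].

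Section 2 defines the model and states the results. Section 3 contains the reduction, Section 4 the proofs of the theorems, and Section 5 some open questions. Three technical lemmas are proved in the Appendix.

## 2 The model

### 2.1 The learning rule

We measure couplings in units of the Hebbian increment $N^{-1/2}$. As in [5], the bound is a whole number $L$ of increments, so that $A=L/\sqrt N$. A coupling takes values in $\mathbb S=\{-L,\dots,L\}$, a set of $M=2L+1$ points. For $s=\pm1$ put
$$f_s(y)=\max\{-L,\min\{y+s,L\}\}.$$
The patterns are independent and uniform on $\{-1,1\}^N$. Presenting $\xi$ replaces each $J_{ij}$, $i<j$, by $f_{\xi_i\xi_j}(J_{ij})$.

We index the patterns by age, $\xi^0$ being the most recent, and write $s_{ij}=(\xi^\mu_i\xi^\mu_j)_{\mu\ge0}$. Each $s_{ij}$ is a sequence of independent fair signs. The sequences of two distinct pairs are independent, and so are those of all the pairs containing a given neuron. For a sign sequence $s$ define
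$$\Phi_{j,k}=f_{s_j}\circ\cdots\circ f_{s_{k-1}},\qquad S_k=s_0+\dots+s_{k-1}.$$
The map $\Phi_{j,k}$ is nondecreasing and 1-Lipschitz on $\mathbb S$. We call it *live* if it is not constant.

A network started from the matrix $u$ has couplings $\Phi_{0,K}^{s_{ij}}(u_{ij})$ after $K$ presentations. We denote their joint law by $\mathcal P^K_u$. A run of $2L$ equal signs makes $\Phi_{0,K}$ constant, so these couplings converge almost surely as $K\to\infty$ to a matrix $J$ that does not depend on $u$. Its law $\Pi$ is the unique stationary law.

Throughout we fix $a>0$ and assume
$$a\sqrt N\le L\le N. \tag{1}$$
We write $\ell=\ln N$ and take $N$ large. The lower bound on $N$ and the positive constants $c,C$ depend only on $a$.

### 2.2 A single coupling

One coupling is a reflecting random walk. Its kernel $P$ has the orthogonal eigenfunctions $\cos(j\theta(y+M/2))$ with eigenvalues $\cos j\theta$, where $\theta=\pi/M$ and $0\le j<M$. Hence
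$$P^k(y,w)\le \frac2M\sum_{j<M}|\cos j\theta|^k\le C\big(M^{-1}+k^{-1/2}\big). \tag{2}$$
We set
$$\lambda=\cos\theta,\qquad \tau=-\frac1{\ln\lambda}=\frac{8L^2}{\pi^2}\big(1+O(1/L)\big).$$
Up to sign, the modes $j=1$ and $j=M-1$ are
$$\phi(y)=\sin\theta y,\qquad \chi(y)=(-1)^y\cos\theta y,$$
and they satisfy
$$P\phi=\lambda\phi,\qquad P\chi=-\lambda\chi,\qquad \phi^2+\chi^2=1. \tag{3}$$

The uniform law $\mathsf U$ on $\mathbb S$ is stationary for $P$. Its image under $f_s$ is
$$(f_s)_*\mathsf U=\mathsf U+\frac sM(\delta_L-\delta_{-L}). \tag{4}$$
So the weight of a pattern [3, 5] is $\Lambda_\mu=\mathbb E[J_{ij}\xi_i^\mu\xi_j^\mu]=\frac2M(P^\mu\iota)(L)$, where $\iota(y)=y$. The kernel $P$ preserves the odd functions that are nonnegative on $[0,L]$, and $\phi/\theta\le\iota\le M\phi/2$ on that interval. Therefore
$$\tfrac12e^{-\mu/\tau}\le\Lambda_\mu\le e^{-\mu/\tau}. \tag{5}$$

### 2.3 Statement of the results

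Let $\zeta$ be a fresh uniform pattern, independent of everything else. Define
$$d_u(K)=\|\mathcal P_u^K-\Pi\|_{\rm TV},\qquad R(\mu)=\|\mathrm{Law}(J,\xi^\mu)-\mathrm{Law}(J,\zeta)\|_{\rm TV}.$$
Both are nonincreasing. The number $1-R(\mu)$ is the smallest possible sum of the two error probabilities in a test of "presented at age $\mu$" against "never presented".

**Theorem 1 (cutoff).** *Under (1), for every initial matrix $u$ and every $K\le2\tau\ell$,*
$$1-CN^{-2}e^{2K/\tau}\ \le\ d_u(K)\ \le\ \ell^{27}Ne^{-K/\tau}.$$
*In particular $d_u(K)\to1$ if $K/\tau-\ln N\to-\infty$, and $d_u(K)\to0$ if $K/\tau\ge\ln N+28\ln\ln N$.*

**Theorem 2 (recognition).** *Under (1), for every $\mu$, a threshold on the Hopfield energy gives*
$$R(\mu)\ge1-C(L/N)^2e^{2\mu/\tau}.$$
*Conversely, for $L^2\le\mu\le2\tau\ell$, the mutual information and $R$ satisfy*
$$I(\xi^\mu;J)\le C\ell^{53}(N/L)^2e^{-2\mu/\tau},\qquad R(\mu)\le\ell^{27}(N/L)e^{-\mu/\tau}.$$
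*In particular $R(\mu)\to1$ if $\mu/\tau-\ln(N/L)\to-\infty$, and $R(\mu)\to0$ if $\mu/\tau\ge\ln(N/L)+28\ln\ln N$.*

Let $R^*(\mu)$ be defined like $R(\mu)$, except that the observer is also given all the patterns $\xi^k$ with $k\ne\mu$.

**Proposition 3.** *For every $\mu$, $\ 1-CN^{-2}e^{\mu/\tau}\le R^*(\mu)\le N^2e^{-\mu/\tau}$.*

When $L/\sqrt N\to A$, the three thresholds are as follows.

| Transition | Location, to leading order |
|---|---|
| Recognition from the couplings ends | $(4A^2/\pi^2)\,N\ln N$ |
| The coupling matrix becomes stationary | $(8A^2/\pi^2)\,N\ln N$ |
| Recognition given all other patterns ends | $(16A^2/\pi^2)\,N\ln N$ |

For any $L$ with $a\sqrt N\le L\le N^{1-\epsilon}$, where $\epsilon>0$ is fixed, Theorem 2 gives the sharp recognition horizon $(8/\pi^2)L^2\ln(N/L)$.

**Remark 1.** The theorems cannot be obtained by approximating $\Pi$ with a product law in total variation. A coupling equal to $-L$ has $s^0_{ij}=-1$, and the three signs on a triangle have product $+1$. So under $\Pi$ no triangle has all its couplings equal to $-L$. With independent uniform couplings and $L=o(N)$, such a triangle exists with probability tending to one.

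## 3 From the network to a single synapse

We use the squared Hellinger distance $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. It is jointly convex and does not increase when a map is applied to the observation. Also $\|p-q\|_{\rm TV}\le H(p,q)$. If two laws have the same marginal for some variable, their $H^2$ is the average of the conditional ones.

A *star* consists of a central neuron with history $x\in\{-1,1\}^K$ and $p$ leaves with histories $\eta_1,\dots,\eta_p$, all independent and uniform. Given initial values $u\in\mathbb S^p$, its couplings are
$$y_j=\Phi_{0,K}^{x\circ\eta_j}(u_j),$$
where $\circ$ is the componentwise product. Let $Q_u$ be the joint law of $(\eta_j,y_j)_{j\le p}$. The observer thus sees everything except the history of the center. Put
$$\delta_p(K)=\max\{H^2(Q_u,Q_v):u,v\in\mathbb S^p\text{ differ in one coordinate}\}.$$
We show that this quantity controls both problems.

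### 3.1 Doubling the neurons

Changing the initial couplings one at a time and using the triangle inequality would cost a factor $N^4$ in $H^2$. The next lemma pays only $N^2$, as for independent synapses.

**Lemma 4.** *For all initial matrices $u,v$, $\ H^2(\mathcal P^K_u,\mathcal P^K_v)\le32N^2\,\delta_{4N-2}(K)$.*

*Proof.* Enflo's inequality states that a map $F$ from $\{0,1\}^p$ to a Hilbert space satisfies
$$\mathbb E\|F(\epsilon)-F(\bar\epsilon)\|^2\le\sum_{j\le p}\mathbb E\|F(\epsilon)-F(\epsilon^j)\|^2. \tag{6}$$
Here $\epsilon$ is uniform, $\bar\epsilon$ has all bits flipped, and $\epsilon^j$ has bit $j$ flipped. Indeed, in the Walsh basis the two sides are $4\sum_{|\rho|\text{ odd}}\|\hat F(\rho)\|^2$ and $4\sum_\rho|\rho|\,\|\hat F(\rho)\|^2$.

*Stars.* Let $u,v\in\mathbb S^p$ be arbitrary. Take a star with $2p$ leaves $(j,0),(j,1)$. Give the initial value $u_j$ to the leaf $(j,\epsilon_j)$ and $v_j$ to its twin. Let $F(\epsilon)$ be the square root of the resulting law.

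The marginal on the leaves $(j,\epsilon_j)$ is $Q_u$ under $\epsilon$ and $Q_v$ under $\bar\epsilon$. So the left side of (6) is at least $H^2(Q_u,Q_v)$. Flipping one bit changes at most two initial values, so each term on the right is at most $4\delta_{2p}$. Hence
$$H^2(Q_u,Q_v)\le4p\,\delta_{2p}. \tag{7}$$

*Networks.* Take $2N$ neurons $(i,0),(i,1)$, with the same $L$. For $i\ne j$, start the coupling between $(i,\epsilon_i)$ and $(j,\epsilon_j)$ at $u_{ij}$, and the coupling between their twins at $v_{ij}$. Start all other couplings at $0$. Let $F(\epsilon)$ be the square root of the law of the matrix after $K$ presentations.

Restricting to the neurons $(i,\epsilon_i)$ shows that the left side of (6) is at least $H^2(\mathcal P_u^K,\mathcal P_v^K)$. Flipping $\epsilon_i$ can be done in two steps, each of which changes only initial couplings incident to one neuron. In such a step, the whole final matrix is the same function, before and after the change, of the observation of the star centered at that neuron. By (7) with $p=2N-1$, a step costs at most $8N\delta_{4N-2}$ in $H^2$. Each of the $N$ terms on the right of (6) is therefore at most $32N\delta_{4N-2}$. ∎

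### 3.2 The information about one pattern

**Lemma 5.** *For $\mu\ge L^2$ and $K=\mu-L^2+1$, $\ I(\xi^\mu;J)\le C\ell\,(N/L)^2\,\delta_{N-1}(K)$.*

*Proof.* Split the history of neuron $i$ into its recent part $X_i=(\xi^k_i)_{k<K}$ and its old part $O_i=(\xi_i^k)_{k\ge K}$. Let $U$ be the coupling matrix produced by the old patterns $O=(O_i)_i$. For independent variables $Z_i$ and any $Y$, the chain rule gives
$$\sum_iI(Z_i;Y)\le I(Z;Y)\le\sum_iI(Z_i;Y\mid Z_{-i}), \tag{8}$$
where $Z_{-i}$ omits the index $i$.

By stationarity and data processing, $I(\xi^k;J)$ is nonincreasing in $k$. Apply the first inequality in (8) to the patterns of ages $K,\dots,\mu$, and the second to the $O_i$. Since $X_{-i}$ is independent of $O$, we get
$$L^2I(\xi^\mu;J)\le I(O;J)\le\sum_iI(O_i;J\mid O_{-i},X_{-i}).$$
The conditioning determines every coupling outside the row $J_{i\cdot}$. So the $i$-th term is at most
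$$I(O;J_{i\cdot}\mid X_{-i})=I(U_{i\cdot};J_{i\cdot}\mid X_{-i}).$$
The entries of $U_{i\cdot}$ are independent and uniform. By (8) again, this is at most
$$\sum_{j\ne i}I\big(U_{ij};\,J_{i\cdot},X_{-i}\ \big|\ (U_{ij'})_{j'\ne j}\big).$$

Each summand is an average of relative entropies $\mathrm{KL}(Q\,\|\,\bar Q)$. Here $Q$ is the law of a star with $N-1$ leaves, and $\bar Q$ is its average over the $M$ values of one initial coupling. Thus $Q\le M\bar Q$, and $H^2(Q,\bar Q)\le\delta_{N-1}$ by convexity. For $0\le t\le M$ we have $t\ln t-t+1\le C(1+\ln M)(\sqrt t-1)^2$. It follows that $\mathrm{KL}(Q\,\|\,\bar Q)\le C\ell\,\delta_{N-1}$. ∎

## 4 Analytical results

### 4.1 What can still be detected

Put $\mathcal N=\binom N2$. Functions of distinct sequences $s_{ij}$ are pairwise independent, so their variances add. We use Chebyshev's inequality in this form: if a statistic has variance at most $V$ under two laws and its means differ by $g$, the laws are at total variation distance at least $1-8V/g^2$.

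*Lower bound in Theorem 1.* As a function of the observed matrix $y$, consider
$$\sum_{i<j}\big[\phi(u_{ij})\phi(y_{ij})+(-1)^K\chi(u_{ij})\chi(y_{ij})\big].$$
By (3), each term has modulus at most one. The mean is $\mathcal N\lambda^K$ under $\mathcal P_u^K$ and $0$ under $\Pi$. Hence $d_u(K)\ge1-8/(\mathcal N\lambda^{2K})$. For the blank network only $\chi$ contributes: the parities of the couplings remember the initial condition.

*Lower bound in Theorem 2.* The statistic $\sum_{i<j}J_{ij}\sigma_i\sigma_j$ is a multiple of the Hopfield energy of $\sigma$. Its mean is $\mathcal N\Lambda_\mu$ for $\sigma=\xi^\mu$ and $0$ for $\sigma=\zeta$. In both cases its variance is at most $\mathcal NL^2$. Hence $R(\mu)\ge1-8L^2/(\mathcal N\Lambda_\mu^2)$, and (5) gives the claim.

*Proof of Proposition 3.* Let $J'$ be the matrix obtained by presenting $\zeta$ in place of $\xi^\mu$. Exchanging these two patterns shows that $R^*(\mu)\le\mathbb P(J\ne J')$. The test that recomputes the couplings from the candidate pattern attains this value.

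Changing $s^\mu_{ij}$ from $-1$ to $+1$ raises $J_{ij}$ by $0$, $1$ or $2$, and by $2\Lambda_\mu$ on average. So the events $\{J_{ij}\ne J'_{ij}\}$ have probability between $\Lambda_\mu/2$ and $\Lambda_\mu$. They are pairwise independent. The union bound and Chebyshev's inequality give
$$1-\frac{2}{\mathcal N\Lambda_\mu}\le R^*(\mu)\le\mathcal N\Lambda_\mu,$$
and (5) completes the proof. ∎

### 4.2 One synapse with a partly known neuron

A synapse is still live after $n$ steps with probability roughly $e^{-n/\tau}$. We need the square of this quantity. The gain comes from the fact that the observer cannot tell whether the synapse is live.

We fix the parameters
$$D=L^2\ell^{-13},\qquad m=\lfloor L^2\ell^{-8}\rfloor,\qquad r=\lceil\ell^2\rceil,\qquad \Delta=L\ell^{-2},$$
and call $\mathbb B=\{w\in\mathbb S:|w|\le L-\Delta\}$ the *bulk*. A quantity is *negligible* if it is at most $Ce^{-c\ell^2}$. For $n\le2\tau\ell$ we have $e^{-2n/\tau}\ge N^{-4}$. So negligible terms, even when multiplied by a fixed power of $N$, can be absorbed in $e^{-2n/\tau}$.

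A law $\nu$ on $\{-1,1\}^n$ is *$D$-diffuse* if $\nu(x)\le e^D2^{-n}$ for all $x$. This property passes to marginals. Let $x\sim\nu$, let $\eta$ be uniform and independent of $x$, and drive the synapse by $s=x\circ\eta$. We write $\nu(\cdot)$ and $\mathbb E_\nu$ for averages over $x$ at fixed $\eta$. Define the following functions of $\eta$:
$$q_u(w)=\nu\big(\Phi_{0,n}(u)=w\big),\qquad \bar q=\frac1M\sum_{u\in\mathbb S}q_u,$$
$$\alpha_u(w)=\nu\big(\Phi_{0,n}\text{ is live},\ \Phi_{0,n}(u)=w\big).$$

The next three lemmas are proved in the Appendix. In all of them $\nu$ is $2D$-diffuse and $n\le2\tau\ell$.

**Lemma 6.** *We have $\mathbb E_\eta\big[\nu(\Phi_{0,n}\text{ is live})^2\big]\le C\ell^4e^{-2n/\tau}$. In particular, for uniform signs, $\mathbb P(\Phi_{0,n}\text{ is live})\le C\ell^2e^{-n/\tau}$.*

**Lemma 7.** *Let $n\ge m$, $w\in\mathbb B$, $u\in\mathbb S$ and $k\le n$, with $k\ge m$ or $|u|=L$. Let $W\in[0,1]$ be a function of $x$ and $(\eta_j)_{j\ge m}$. For every value of $(\eta_j)_{j\ge m}$,*
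$$\big\|\mathbb E_\nu[W\,\mathbf 1\{\Phi_{0,k}(u)=w\}]\big\|_r\le C\ell^5L^{-1}\,\mathbb E_\nu W+Ce^{-c\ell^2},$$
*where the $L^r$ norm is taken over $\eta_0,\dots,\eta_{m-1}$.*

**Lemma 8.** *Let $n\ge m$. Outside a set of $\eta$ of negligible probability, $\bar q(w)\ge1/(2M)$ for all $w\in\mathbb B$.*

They combine into the central estimate.

**Proposition 9.** *If $\nu$ is $D$-diffuse and $n\le2\tau\ell$, then for all $u,v\in\mathbb S$,*
$$\mathbb E_\eta H^2(q_u,q_v)\le C\ell^{18}e^{-2n/\tau}.$$

*Proof.* We may assume $n\ge L^2$, since otherwise the bound follows from $H^2\le2$. We use the convention $0/0=0$.

*Step 1: the bulk.* In this step we only assume that $\nu$ is $2D$-diffuse and $m\le n\le2\tau\ell$. Put
$$\Gamma=\max_{w\in\mathbb B}\frac{\alpha_u(w)}{\bar q(w)}.$$
Note that $\Gamma\le M$ always.

If $\Phi_{0,n}$ is live, so is $\Phi_{m,n}$. Apply Lemma 7 with $k=n$ and $W=\mathbf 1\{\Phi_{m,n}\text{ is live}\}$. Taking the maximum over $w$ costs a factor $M^{1/r}\le2$ in the $L^r$ norm. Then average over $(\eta_j)_{j\ge m}$, using Lemma 6 for the marginal of $\nu$ on these coordinates. Since $m\le\tau$, we obtain
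$$\mathbb E_\eta\max_{w\in\mathbb B}\alpha_u(w)^2\le C\ell^{14}L^{-2}e^{-2n/\tau}.$$
Together with Lemma 8, this gives
$$\mathbb E_\eta\Gamma^2\le C\ell^{14}e^{-2n/\tau}. \tag{9}$$

*Step 2: the walls.* A trajectory that ends near a wall was very probably in the bulk shortly before, and we apply (9) at that earlier moment. Let $m'=\lfloor L^2\ell^{-3}\rfloor$ and $k_j=jm'$ for $0\le j<r$. Then $k_j\le2L^2/\ell$.

Let $\mathcal D_j$ be the event that the prefix $x_{<k_j}$ has $\nu$-probability at least $e^{-D}2^{-k_j}$. Its complement has probability at most $e^{-D}$. On $\mathcal D_j$, the conditional law of the remaining coordinates is $2D$-diffuse. Define
$$\alpha_{u,j}(w)=\nu\big(\mathcal D_j,\ \Phi_{k_j,n}\text{ is live},\ \Phi_{k_j,n}(u)\in\mathbb B,\ \Phi_{0,n}(u)=w\big).$$
Then $\alpha_u\le\tilde\alpha_u+\varrho_u$, where $\tilde\alpha_u=\sum_j\alpha_{u,j}$ and $\varrho_u\ge0$ has total mass at most
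$$re^{-D}+\nu\big(\Phi_{k_j,n}(u)\notin\mathbb B\text{ for all }j<r\big).$$
By (2), $P^{m'}(y,\mathbb S\setminus\mathbb B)\le C\ell^{-1/2}\le1/2$ for every $y$. For each fixed $x$ the signs $s$ are uniform. So the Markov property bounds the $\eta$-average of the last probability by $2^{1-r}$. The expected mass of $\varrho_u$ is therefore negligible.

Now fix $\eta$ and a prefix in $\mathcal D_j$. Let $\Gamma_j$ be the ratio of Step 1 for the conditional law and the map $\Phi_{k_j,n}$. The outer map $\Phi_{0,k_j}$ is determined by $\eta$ and the prefix, and applying it preserves inequalities between measures. Hence
$$\alpha_{u,j}(w)\le\mathbb E_\nu\big[\mathbf 1_{\mathcal D_j}\Gamma_j\,\bar q(w\mid x_{<k_j})\big],$$
where $\bar q(\cdot\mid x_{<k_j})$ is $\bar q$ computed under $\nu$ conditioned on the prefix. These conditional laws average to $\bar q$. So the Cauchy–Schwarz inequality gives
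$$\sum_w\frac{\alpha_{u,j}(w)^2}{\bar q(w)}\le\mathbb E_\nu\big[\mathbf 1_{\mathcal D_j}\Gamma_j^2\big].$$
We average over $\eta$, apply (9) with length $n-k_j$, and combine the $r$ values of $j$ at the cost of a factor $r^2$:
$$\mathbb E_\eta\sum_w\frac{\tilde\alpha_u(w)^2}{\bar q(w)}\le C\ell^{18}e^{-2n/\tau}. \tag{10}$$

*Step 3: the Hellinger distance.* The measure $q_u-\alpha_u$ does not depend on $u$. Thus $|q_u-\bar q|\le g+h$, where
$$g=\tilde\alpha_u+\frac1M\sum_{v}\tilde\alpha_v,\qquad h=\varrho_u+\frac1M\sum_v\varrho_v.$$
Treating the cases $g\ge h$ and $g<h$ separately, we have pointwise
$$(\sqrt{q_u}-\sqrt{\bar q})^2\le\min\Big\{\frac{(q_u-\bar q)^2}{\bar q},\,|q_u-\bar q|\Big\}\le\frac{4g^2}{\bar q}+2h.$$
By (10) and convexity, $\mathbb E_\eta H^2(q_u,\bar q)\le C\ell^{18}e^{-2n/\tau}$. The triangle inequality concludes the proof. ∎

### 4.3 The other synapses of the star

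The other leaves reveal information about the central neuron. But once its latest entries are given, most of their couplings are determined and reveal nothing more.

**Proposition 10.** *For $p\le4N$ and $K\le2\tau\ell$, $\ \delta_p(K)\le C\ell^{52}e^{-2K/\tau}$.*

*Proof.* Let $K_0=\lceil17\tau\ln\ell\rceil$. The claim is trivial for $K\le K_0$, so assume $K>K_0$. Let $u$ and $v$ differ only at leaf $1$. Give the observer the prefix $x_{<K_0}$ as well, which can only increase $H^2$. The data
$$\mathcal F=\big(x_{<K_0},\ (\eta_j,y_j)_{2\le j\le p}\big)$$
have the same law under $u$ and $v$.

Let $p'$ be the number of leaves $j\ge2$ whose map $\Phi_{0,K_0}$ is live. It is binomial. By Lemma 6 and (1), its mean is at most $CN\ell^{-15}\le CL^2\ell^{-15}$. Since $\ln M\le2\ell$, Chernoff's bound shows that $M^{p'}\le e^{D/2}$ outside a negligible event.

Fix a prefix and leaf histories $\eta_2,\dots,\eta_p$ for which this holds. As the rest of $x$ varies, the vector $(y_2,\dots,y_p)$ takes at most $e^{D/2}$ values. The values of probability less than $e^{-D}$ have total probability at most $e^{-D/2}$. For any other value, the conditional law of $(x_k)_{K_0\le k<K}$ given $\mathcal F$ is $D$-diffuse.

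The history $\eta_1$ is uniform and independent of $(x,\mathcal F)$. Moreover $y_1=\Phi_{0,K_0}(\Phi_{K_0,K}(u_1))$, and the outer map is determined by $\mathcal F$ and $\eta_1$. Proposition 9 with $n=K-K_0$ therefore gives
$$H^2(Q_u,Q_v)\le C\ell^{18}e^{-2(K-K_0)/\tau}+Ce^{-c\ell^2}\le C\ell^{52}e^{-2K/\tau}.\qquad∎$$

### 4.4 The upper bounds

*Theorem 1.* The law $\Pi$ is a mixture of the laws $\mathcal P_v^K$. By Lemma 4 and Proposition 10,
$$d_u(K)\le\max_vH(\mathcal P_u^K,\mathcal P_v^K)\le C\ell^{26}Ne^{-K/\tau}.$$

*Theorem 2.* Lemma 5 and Proposition 10, together with $L^2\le C\tau$, give
$$I(\xi^\mu;J)\le C\ell^{53}(N/L)^2e^{-2\mu/\tau}.$$
Pinsker's inequality gives $R(\mu)^2\le I(\xi^\mu;J)/2$.

For large $N$ the constants are absorbed in $\ell^{27}$. The limits stated in the two theorems follow from these bounds, from Section 4.1, and from the monotonicity of $d_u$ and $R$. ∎

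## 5 Conclusions

At a fixed synaptic bound, Parisi's network forgets in stages. According to the replica symmetric theory, retrieval stops at an age of order $N$ [3, 5]. We have proved that recognition stops at $\frac12\tau\ln N$, that the initial condition is lost at $\tau\ln N$, and that the last trace of a pattern disappears at $2\tau\ln N$. The first of these three thresholds limits every readout of the couplings, including any dreaming phase applied after learning. Dreaming that alternates with learning defines a different chain and is not covered.

The logarithmic factor in Theorem 1 does not contradict the single-coupling estimate of [5], and it does not call the simulations there into question. Those use about $\pi^2\tau$ presentations at sizes for which $\ln N<\pi^2$. Our upper bounds are asymptotic, and we have not optimized their logarithmic exponents.

Two questions remain open here. The first is whether the correction of order $\tau\ln\ln N$ is real. The second concerns bounds $L\ll\sqrt N$. The proof of Proposition 10 needs a neuron to have at most about $L^2$ live synapses. For smaller bounds, reaching that point takes a finite fraction of $\tau\ln N$ when $L$ is a power of $N$, so the dependence among synapses may change the leading constants.

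## Appendix A. Detailed computations

### A.1 Proof of Lemma 6

Suppose that some block of consecutive signs has sum $2L$, and take a shortest one. Its partial sums, counted from the oldest sign, stay in $[0,2L]$, so the block sends $-L$ to $L$. By monotonicity it sends every point to $L$. The case of sum $-2L$ is symmetric. Hence, if $\Phi_{0,n}$ is live, the walk $(S_k)_{k\le n}$ has range less than $2L$.

Put $h=\lceil L/\ell\rceil$. For a live map there is then $b\in h\mathbb Z$, with $|b|\le L+h$, such that $|S_k-b|\le L+h$ for all $k\le n$. There are at most $C\ell$ possible values of $b$.

The second moment to be bounded is the probability that two maps are both live. They are driven by $x\circ\eta$ and $x'\circ\eta$, where $x,x'$ are independent samples of $\nu$. Put $z=x\circ x'$ and $Z_k=z_0+\dots+z_{k-1}$. The law of $z$ is $2D$-diffuse. By Hoeffding's maximal inequality,
$$\mathbb P\Big(\max_{k\le n}|Z_k|>L^2\ell^{-5}\Big)\le2\exp\Big(2D-\frac{L^4\ell^{-10}}{2n}\Big).$$
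This is negligible because $n\le CL^2\ell$. Fix $x,x'$ outside this event, and fix centers $b,b'$ for the two walks.

Write $Y_k=S_k-b$ and $Y_k'=S'_k-b'$. When $z_k=1$, the sum $Y+Y'$ makes a fair step $\pm2$ and the difference stays fixed. When $z_k=-1$ the roles are exchanged. With $\omega=\pi/(2L+6h)$ and $\kappa=\cos2\omega$, it follows that
$$G_k=\kappa^{-(k+Z_k)/2}\cos\big(\omega(Y_k+Y_k')\big)+\kappa^{-(k-Z_k)/2}\cos\big(\omega(Y_k-Y_k')\big)$$
is a martingale with respect to $\eta$. Since $\omega^2|Z_k|=O(\ell^{-5})$,
$$G_k=\kappa^{-k/2}\big(2\cos(\omega Y_k)\cos(\omega Y'_k)+O(\ell^{-5})\big).$$

Up to and including the first exit of $(Y,Y')$ from $[-L-h,L+h]^2$, both cosines are at least $\sin\omega h\ge c/\ell$. So $G_k\ge c\ell^{-2}\kappa^{-k/2}$ up to that time. As $G_0\le2$, optional stopping bounds the probability of no exit by time $n$ by
$$C\ell^2\kappa^{n/2}\le C\ell^2e^{-\omega^2n}.$$
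Finally $\omega^2=(2/\tau)(1+O(1/\ell))$ and $n\le2\tau\ell$, so $e^{-\omega^2n}\le Ce^{-2n/\tau}$. Summing over $b,b'$ proves the first claim. For the second, take $\nu$ uniform, so that $\nu(\Phi_{0,n}\text{ is live})$ does not depend on $\eta$. ∎

### A.2 Proof of Lemma 7

Let $\mathcal W$ be the event $\max_{j\le m}|S_j|\ge\Delta$. By Jensen's inequality and Hoeffding's maximal inequality,
$$\|\nu(\mathcal W)\|_r\le\big(2e^{-\Delta^2/2m}\big)^{1/r}\le2e^{-\ell^2/4}.$$

Outside $\mathcal W$ we have $|w-S_j|<L$ for all $j\le m$. A step that ends strictly inside $(-L,L)$ was not clipped. By induction on $j$, the equality $\Phi_{0,k}(u)=w$ therefore implies $\Phi_{j,k}(u)=w-S_j$ for all $j\le\min(k,m)$.

If $k<m$, this contradicts $|u|=L$, and we are done. If $k\ge m$, it implies $S_m=g(x)$, where $g(x)=w-\Phi_{m,k}(u)$ does not depend on $\eta_0,\dots,\eta_{m-1}$. It remains to bound the $L^r$ norm of $\mathbb E_\nu[W\mathbf 1\{S_m=g\}]$.

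Take independent samples $x^1,\dots,x^r$ of $\nu$, and form the vectors $v_j=(x_j^1,\dots,x_j^r)\in\mathbb R^r$ for $j<m$. The $r$-th moment equals
$$\mathbb E_{\nu^{\otimes r}}\Big[\prod_{i\le r}W(x^i)\ \mathbb P_\eta\Big(\sum_{j<m}\eta_jv_j=(g(x^1),\dots,g(x^r))\Big)\Big]. \tag{11}$$

We use the following case of [18, Theorem 1.11]. *If a family of vectors $v_j\in\mathbb R^r$ can be partitioned into an even number $b$ of classes, each spanning $\mathbb R^r$, then the sum $\sum_j\eta_jv_j$ with independent fair signs takes any given value with probability at most $\big(2^{-b}\binom b{b/2}\big)^r$.* This bound is at most $b^{-r/2}$.

Choose $b=2\lfloor m/8r\rfloor$. Scan the vectors in order, adding each one to the current linearly independent family when possible, and starting a new family whenever a basis is complete. A proper subspace contains at most half of $\{-1,1\}^r$. So, if the samples were uniform, each vector would be added with conditional probability at least $1/2$. Completing $b$ bases requires $br\le m/4$ successes, and by Hoeffding's inequality this would fail with probability at most $e^{-m/8}$. Under $\nu^{\otimes r}$ it therefore fails with probability at most $e^{2rD-m/8}$. When it succeeds, the unused vectors can be placed in any class.

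Thus (11) is at most $b^{-r/2}(\mathbb E_\nu W)^r+e^{2rD-m/8}$. Taking $r$-th roots proves the lemma, since $b^{-1/2}\le C\ell^5/L$ and $e^{2D-m/8r}$ is negligible. ∎

### A.3 Proof of Lemma 8

Apply $\Phi_{0,k}$ to (4), with $s=s_k$, and sum over $k$. This gives the exact identity
$$(\Phi_{0,n})_*\mathsf U=\mathsf U+\frac1M\sum_{k<n}s_k\big(\delta_{\Phi_{0,k}(L)}-\delta_{\Phi_{0,k}(-L)}\big).$$
Let $\beta_k=\mathbb E_\nu[x_k\mid x_0,\dots,x_{k-1}]$. Averaging over $x$, we find
$$M\bar q(w)-1=\sum_{k<n}\eta_kV_k,$$
where
$$V_k=\mathbb E_\nu\Big[\beta_k\big(\mathbf 1\{\Phi_{0,k}(L)=w\}-\mathbf 1\{\Phi_{0,k}(-L)=w\}\big)\Big].$$
The variable $V_k$ depends only on $\eta_0,\dots,\eta_{k-1}$. For $w\in\mathbb B$, Lemma 7 with $W=|\beta_k|$ gives
$$\|V_k\|_r\le C\ell^5L^{-1}\,\mathbb E_\nu|\beta_k|+Ce^{-c\ell^2}.$$
The relative entropy of $\nu$ with respect to the uniform law is at most $2D$. So the chain rule and Pinsker's inequality give $\sum_k\mathbb E_\nu\beta_k^2\le4D$.

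Bonami's two-point inequality [19, Chapters 9–10] states that, for real $s,t$ and $r\ge2$,
$$\tfrac12\big(|s+t|^r+|s-t|^r\big)\le\big(s^2+(r-1)t^2\big)^{r/2}.$$
Applying it to one sign $\eta_k$ at a time, together with Minkowski's inequality in $L^{r/2}$, yields
$$\|M\bar q(w)-1\|_r^2\le(r-1)\sum_{k<n}\|V_k\|_r^2\le C\ell^{12}L^{-2}D+Ce^{-c\ell^2}\le\frac C\ell.$$
By Markov's inequality, $\mathbb P_\eta\big(M\bar q(w)<1/2\big)\le(C\ell^{-1/2})^r\le e^{-\ell^2}$. A union bound over $w\in\mathbb B$ completes the proof. ∎
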